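\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\Cpc}{\overline{\mathbb{C}}_{+}}
\newcommand{\Dblk}{\mathcal{D}_{\rm blk}}
\newcommand{\Tblk}{\mathcal{T}_{\rm blk}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ju}{\mathrm{j}}
\newcommand{\transp}{{\sf T}}
\newcommand{\define}{\triangleq}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\blkdiag}{blkdiag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{An Exact Lyapunov Condition on the DC Gain for Decentralized Low-Gain Integral Control with Application to Integral Controllability}
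\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust block $D$-stability of the negated DC gain guarantees that decentralized integral control of a stable LTI plant is stable for all small loop gains and every fixed set of closed loops. We determine exactly how far this hypothesis can be weakened. The guarantee holds for every stable plant with DC gain $G$ if and only if $-G$ is block $D$-stable and the associated Lyapunov solutions obey a uniform bound $\|DP_DD\|\le M\|D\|$. This is strictly weaker than the bound $\|P_DD\|\le M$ that characterizes robust block $D$-stability. If each loop may also contain a stable scalar filter chosen for the plant, the exact condition is that $G$ be nonsingular and $e^{-tDG}$ be bounded uniformly in $t\ge0$ and $D$. We deduce that the DC gain decides decentralized integral controllability for up to five scalar loops. This closes the gap between a known positive result for four loops and a known counterexample with six.
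\end{abstract}

%------------------------------------

\section{Introduction}
\label{sec:introduction}

$D$-stability asks that a matrix stay Hurwitz however its rows are rescaled by positive numbers, and \emph{robust} $D$-stability asks the same of all nearby matrices. The first notion comes from economics \cite{EnthovenArrow}, and the second was developed in matrix theory and singular perturbation theory \cite{Hartfiel,Abed}. We use their block versions throughout.

In control, the scalings are the gains of independently tuned integrators. For a stable plant with DC gain $G$, one centralized integrator with small gain gives a stable loop if $-G$ is Hurwitz \cite{Davison,Morari}. No other knowledge of the plant is needed. Casasanta and Simpson-Porco \cite{CSP} recently gave a Lyapunov treatment of the decentralized case. They proved that robust block $D$-stability is equivalent to a uniform bound on $\|P_DD\|$, where $P_D$ solves the Lyapunov equation of the scaled matrix. From this bound they derived closed-loop stability for all small gains and all sets of closed loops. They also observed that the techniques of \cite{Abed,CampoMorari} lead to conditions of the same strength.

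These conditions are sufficient, and they leave open which DC gains actually carry the guarantee. The difficulty lies with critical gains, for which some mode loses its damping as the ratios between the loop gains vary. The same difficulty affects \emph{decentralized integral controllability} (DIC), where a local compensator may be added to each integrator. Campo and Morari \cite{CampoMorari} decide DIC from the DC gain outside the critical case. Su, Savkin, Guo, Celler and Nguyen \cite{Su} study the critical case using multi-loop PI control. They show that the DC gain determines DIC for up to four channels, and they give a six-channel process for which it does not. To our knowledge, neither problem has had an exact DC-gain condition in general dimension, and the five-channel case has been open.

Our approach is guided by an analogy with partial differential equations. A first-order system with constant coefficients is well posed under all lower-order perturbations exactly when the exponentials of its symbol are uniformly bounded \cite{KY,Strang}. Here the plant dynamics act as the lower-order terms. Those theorems do not apply directly, because our scalings range over an open orthant, and the low-gain requirement limits the perturbation near its boundary.

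\smallskip

\textit{Contributions:} We characterize the DC gains for which the stability conclusion of \cite{CSP} holds for every stable LTI plant (Theorem~\ref{thm:main}). The condition is block $D$-stability together with $\|DP_DD\|\le M\|D\|$. When it fails, one of $n^2+1$ explicit plants is a counterexample, where $n$ is the number of error signals. We then give the exact condition when a stable scalar filter is allowed in each loop (Theorem~\ref{thm:dic}), and use it to settle the case of five scalar loops (Theorem~\ref{thm:five}). Examples show that the first condition is strictly weaker than robust block $D$-stability, and that the second is strictly weaker than the first.

\smallskip

\emph{Notation:} Norms are Euclidean or induced Euclidean norms, $\ju$ is the imaginary unit, and $\Cp$ and $\Cpc$ are the open and closed right half-planes. Block sizes $n_1,\dots,n_N$ are fixed, with $n\define\sum_i n_i$. We write
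\[
\Tblk\define\{\blkdiag(t_1I_{n_1},\dots,t_NI_{n_N}) \mid t_i\in\real\},
\]
and $\Dblk\subset\Tblk$ is the subset with all $t_i>0$. For nonempty $\sigma\subseteq\{1,\dots,N\}$ with complement $\bar\sigma$, the symbols $G_{\sigma,\sigma}$, $G_{\bar\sigma,\sigma}$ and $D_\sigma$ denote the corresponding block submatrices. The matrix $E_{ab}\in\real^{n\times n}$ has a one in entry $(a,b)$ and zeros elsewhere.

%------------------------------------

\section{Review of Block $D$-Stability and Low-Gain Integral Control}
\label{sec:review}

Let $G\in\real^{n\times n}$. The matrix $-G$ is \emph{block $D$-stable} if $-DG$ is Hurwitz for all $D\in\Dblk$. In that case
\begin{equation}\label{eq:lyap}
G^\transp DP_D+P_DDG=I
\end{equation}
has a unique solution $P_D=P_D^\transp>0$. The matrix $-G$ is \emph{robustly} block $D$-stable if all real matrices near it are block $D$-stable.

A \emph{plant} is a proper real rational $n\times n$ transfer matrix $H$ with no poles in $\Cpc$. Its DC gain is $G=H(0)$, and
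\[
L_H\define\sup_{s\in\Cpc\setminus\{0\}}\|H(s)-G\|/|s|
\]
is finite. The loops $i\in\sigma$ are closed by $\dot\eta_i=-\varepsilon_ie_i$, $u_i=\eta_i$, and the other inputs are held constant. Put $\E\define\blkdiag(\varepsilon_iI_{n_i})$. If $H$ is realized with a Hurwitz state matrix $A$, the closed loop has characteristic polynomial $\det(sI-A)\det(sI+\E_\sigma H_{\sigma,\sigma}(s))$.

\begin{definition}\label{def:lgs}
A plant $H$ is \emph{low-gain stable} if there is $\varepsilon^\star>0$ such that
\begin{equation}\label{eq:char}
\det\big(sI+\E_\sigma H_{\sigma,\sigma}(s)\big)\neq0\qquad\text{for all } s\in\Cpc,
\end{equation}
for every nonempty $\sigma$ and every $\E\in\Dblk$ with $\|\E\|<\varepsilon^\star$.
\end{definition}

This is the property required in \cite[Problem~1]{CSP}. As there, $\sigma$ and $\E$ are constant in time. The formulation in \cite{CSP} has a process with DC gain $G^u$ and a block diagonal gain $K$, which we have absorbed into $H$, so that $G=G^uK$. Nothing is lost by this. If $G$ is nonsingular, any plant $H$ with DC gain $G$ arises from the process $H(s)G^{-1}G^u$, whose DC gain is $G^u$.

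\begin{proposition}[{\cite[Theorems 1 and 2]{CSP}}]\label{prop:source}
The matrix $-G$ is robustly block $D$-stable if and only if it is block $D$-stable and $\sup_{D\in\Dblk}\|P_DD\|<\infty$. In that case every plant with DC gain $G$ is low-gain stable.
\end{proposition}

The classical necessary conditions \cite{Morari,CampoMorari} are as follows.

\begin{definition}
The matrix $G$ is \emph{admissible} if every $G_{\sigma,\sigma}$ is nonsingular and no matrix $-DG$ with $D\in\Dblk$ has an eigenvalue in $\Cp$.
\end{definition}

\begin{proposition}\label{prop:adm}
There exists a low-gain stable plant with DC gain $G$ if and only if $G$ is admissible.
\end{proposition}

Proofs for this section are in the Appendix. A property that lies between admissibility and robust block $D$-stability will be central below.

\begin{definition}
The matrix $-G$ is \emph{block $D$-bounded} if it is nonsingular and $\sup\{\|e^{-tDG}\| \mid t\ge0,\ D\in\Dblk\}<\infty$.
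\end{definition}

The Kreiss matrix theorem \cite{Kreiss} says that, for a family of $n\times n$ matrices $X$, the exponentials $e^{tX}$, $t\ge0$, are uniformly bounded if and only if there is one constant $\kappa_0$ such that every $X$ in the family satisfies
\begin{equation}\label{eq:kreiss0}
\|(sI-X)^{-1}\|\le\kappa_0/\re s,\qquad s\in\Cp .
\end{equation}
We use it in the following form.

\begin{proposition}\label{prop:kreiss}
The matrix $-G$ is block $D$-bounded if and only if there is $\kappa>0$ such that
\begin{equation}\label{eq:kreiss}
(\re s)\,\|x\|\le\kappa\,|s|\,\|(G+sD^{-1})x\|
\end{equation}
for all $s\in\Cp$, $D\in\Dblk$ and $x\in\cplx^n$.
\end{proposition}

Inequalities of this kind pass to principal submatrices, by the next lemma.

\begin{lemma}\label{lem:restrict}
Fix $s\neq0$, $\sigma$, $D_\sigma$ and a vector $x_\sigma$. There are $D^k\in\Dblk$ with $\|D^k\|=\|D_\sigma\|$, and $x^k\in\cplx^n$, such that $\|x^k\|\to\|x_\sigma\|$ and
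\[
\|(G+s(D^k)^{-1})x^k\|\to\|(G_{\sigma,\sigma}+sD_\sigma^{-1})x_\sigma\| .
\]
\end{lemma}

%------------------------------------

\section{Main Result: An Exact Lyapunov Condition on the DC Gain}
\label{sec:main}

For $1\le a,b\le n$, consider the following test plants with DC gain $G$:
\begin{equation}\label{eq:test}
H_0(s)\define\frac{1}{1+s}\,G,\qquad H_{ab}(s)\define G+\frac{s}{1+s}\,E_{ab}.
\end{equation}

\begin{theorem}\label{thm:main}
For $G\in\real^{n\times n}$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every plant with DC gain $G$ is low-gain stable.
\item[(ii)] The $n^2+1$ plants \eqref{eq:test} are low-gain stable.
\item[(iii)] $-G$ is block $D$-bounded, and there is $c>0$ such that
\begin{equation}\label{eq:damping}
|\xi|^2\le c\,\|D\|\re\xi
\end{equation}
for all $D\in\Dblk$ and $\xi\in\eig(DG)$.
\item[(iv)] $-G$ is block $D$-stable, and there is $M>0$ such that
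\begin{equation}\label{eq:newbound}
\|DP_DD\|\le M\|D\|\qquad\text{for all }D\in\Dblk .
\end{equation}
\end{enumerate}
Under (iv), a plant $H$ with DC gain $G$ satisfies \eqref{eq:char} for every $\sigma$ whenever
\begin{equation}\label{eq:epsstar}
\|\E\|\,L_H\,(1+2M\|G\|)<1 .
\end{equation}
\end{theorem}

Since $\|DP_DD\|\le\|D\|\,\|P_DD\|$, the bound in Proposition~\ref{prop:source} implies \eqref{eq:newbound}. The extra factor $D$ enlarges the class (Section~\ref{sec:examples}), and by (i) no condition on the DC gain alone can enlarge it further. The class lies between the robustly block $D$-stable and the block $D$-stable matrices, so the additional gains are all on the boundary of the latter set. They are relevant when the DC gain has exact structure, as in Example~\ref{ex:block}.

Condition \eqref{eq:damping} explains why robustness can be given up. A slow mode of frequency $\omega$ sees a phase lag of order $\omega$ from the plant. Its damping ratio may therefore tend to zero, provided it stays above a multiple of $\omega/\|\E\|$.

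The hard part of the theorem is the necessity of block $D$-boundedness, since one fixed plant must be shown to fail at arbitrarily small gains. We prove this first, in a form that also covers compensators.

\begin{proposition}\label{prop:obstruction}
Let $G$ be admissible, and suppose that $-G$ is not block $D$-bounded. Then there are indices $a,b$ with the following property. For every matrix function $V$ analytic at $0$ with $V(0)=I$ and $V'(0)\in\Tblk$, and for every $\varepsilon^\star>0$, there is $\E\in\Dblk$ with $\|\E\|<\varepsilon^\star$ such that $\det(sI+\E H_{ab}(s)V(s))$ has a zero in $\Cp$.
\end{proposition}

\begin{proof}
The failure of \eqref{eq:kreiss} produces a scale at which the resolvent looks like a multiple pole on the imaginary axis. The precise statement, proved in the Appendix, is as follows.

\begin{lemma}\label{lem:blowup}
Under the hypotheses of Proposition~\ref{prop:obstruction}, $n\ge4$. Moreover, there are $\Lambda_k\in\Dblk$, positive numbers $r_k\to0$ and $\gamma_k\to0$, an integer $m\ge2$, and $F\in\cplx^{n\times n}$ such that
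\begin{enumerate}
\item[(a)] $\gamma_k\big(G+(\ju+r_k\zeta)\Lambda_k\big)^{-1}\to\zeta^{-m}F$, locally uniformly in $\zeta\in\Cp$;
\item[(b)] for some $S\in\Tblk$ with $0\le S\le I$,
\[
\big(\ju S+(I-S)G\big)F=0,\quad F\big(\ju S+G(I-S)\big)=0;
\]
\item[(c)] some entry of $F$ has nonzero real part.
\end{enumerate}
\end{lemma}

\emph{Step 1: a test for instability.} Let $X_k$ be matrix functions, analytic in a fixed neighborhood of $\ju$, such that $X_k(\ju+r_k\zeta)$ converges locally uniformly to a constant matrix $X$. We claim that if $FX$ has an eigenvalue $\xi\notin[0,\infty)$, then for large $k$ the function
\begin{equation}\label{eq:pert}
\det\big(G+z\Lambda_k+\gamma_kX_k(z)\big)
\end{equation}
has a zero $z\in\Cp$.

Put $z=\ju+r_k\zeta$ and divide \eqref{eq:pert} by $\det(G+z\Lambda_k)$. By (a), the quotient converges locally uniformly on $\Cp$ to $\det(I+\zeta^{-m}FX)$, which is not identically zero. Let $\zeta_0$ be the principal $m$th root of $-\xi$. Then $|\arg\zeta_0|<\pi/m\le\pi/2$, so $\zeta_0\in\Cp$, and the limit vanishes at $\zeta_0$. Hurwitz's theorem on zeros of analytic functions proves the claim.

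\emph{Step 2: local perturbations are nilpotent.} Let $T\in\Tblk$ and take $X_k=GT$. For large $k$,
\[
G+z\Lambda_k+\gamma_kGT=\big(G+z\Lambda_k(I+\gamma_kT)^{-1}\big)(I+\gamma_kT),
\]
and this is nonsingular on $\Cp$ by admissibility. Step~1 gives $\eig(FGT)\subset[0,\infty)$. The same holds for $-T$, and hence
\begin{equation}\label{eq:nilp}
FGT\ \text{is nilpotent for every }T\in\Tblk .
\end{equation}

\emph{Step 3: the plant.} By (c), choose $a,b$ with $\re F_{ba}\ne0$. Given $V$, put $T=V'(0)$ and $W=H_{ab}V$, so that
\[
W(s)=G+s(E_{ab}+GT)+O(s^2).
\]
For $\epsilon\in(0,\varepsilon^\star)$, define
\[
\E_k\define\epsilon\gamma_k(\Lambda_k+\gamma_kI)^{-1}\in\Dblk ,
\]
and note that $\|\E_k\|<\epsilon$. With $s=\epsilon\gamma_kz$, the determinant of $s\E_k^{-1}+W(s)$ is \eqref{eq:pert} for
\[
X_k(z)=zI+\gamma_k^{-1}\big(W(\epsilon\gamma_kz)-G\big).
\]
The limit is $X=\ju(I+\epsilon E_{ab}+\epsilon GT)$. By \eqref{eq:nilp}, $\tr(FGT)=0$, so
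\[
\im\tr(FX)=\re\tr F+\epsilon\re F_{ba}.
\]
This vanishes for at most one $\epsilon$. For any other choice, $FX$ has a nonreal eigenvalue, and Step~1 gives a zero $s\in\Cp$ with $\E=\E_k$ and $k$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (i)$\Rightarrow$(ii) is trivial.

\smallskip
(ii)$\Rightarrow$(iii). By Proposition~\ref{prop:adm}, $G$ is admissible. Proposition~\ref{prop:obstruction} with $V=I$ then shows that $-G$ is block $D$-bounded.

Condition \eqref{eq:damping} is invariant under scaling of $D$, so let $\|D\|=1$. Fix $\epsilon$ below the gain limit of $H_0$, and close all loops with $\E=\epsilon D$. For each $\xi\in\eig(DG)$, both roots $-\frac12\pm(\frac14-\epsilon\xi)^{1/2}$ of $s^2+s+\epsilon\xi$ must have negative real part. This means $\re\xi>\epsilon(\im\xi)^2$. Since $\re\xi\le\|G\|$, we obtain \eqref{eq:damping} with $c=\|G\|+1/\epsilon$.

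\smallskip
(iii)$\Rightarrow$(iv). As $G$ is nonsingular, \eqref{eq:damping} forces $\re\xi>0$, so $-G$ is block $D$-stable. Condition \eqref{eq:newbound} is also scale invariant, so let $\|D\|=1$. Define
\begin{equation}\label{eq:R}
R(s)\define(sI+DG)^{-1}D=\big(I-s(sI+DG)^{-1}\big)G^{-1}.
\end{equation}
The integral formula for the solution of \eqref{eq:lyap} and Parseval's identity give
\begin{equation}\label{eq:parseval}
DP_DD=\frac1{2\pi}\int_{\real}R(\ju\omega)^*R(\ju\omega)\,d\omega .
\end{equation}
We need a resolvent estimate of a known type (see \cite{Miller}). A short proof is in the Appendix.

\begin{lemma}\label{lem:dist}
If $X\in\cplx^{n\times n}$ is Hurwitz and satisfies \eqref{eq:kreiss0}, then for all real $\omega$,
\[
\|(\ju\omega I-X)^{-1}\|\le 8^n\kappa_0/\operatorname{dist}(\ju\omega,\eig X).
\]
\end{lemma}

Let $\xi_1,\dots,\xi_n$ be the eigenvalues of $DG$. Apply Lemma~\ref{lem:dist} to $X=-DG$ in the second expression of \eqref{eq:R}, and use $|\omega|\le|\xi_l|+|\ju\omega+\xi_l|$. This gives
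\[
\|R(\ju\omega)\|^2\le c_1\Big(1+\sum_{l=1}^n\frac{|\xi_l|^2}{|\ju\omega+\xi_l|^2}\Big),
\]
with $c_1$ independent of $D$. The $l$th term of the sum has integral $\pi|\xi_l|^2/\re\xi_l\le\pi c$ over $\real$. Hence the part of \eqref{eq:parseval} with $|\omega|\le2\|G\|$ is bounded uniformly in $D$. For $|\omega|>2\|G\|$, the first expression in \eqref{eq:R} gives $\|R(\ju\omega)\|\le2/|\omega|$. This proves \eqref{eq:newbound}.

\smallskip
(iv)$\Rightarrow$(i). Let $s\in\Cpc\setminus\{0\}$, $x\ne0$ and $w=(G+sD^{-1})x$, so that $sx=D(w-Gx)$. By \eqref{eq:lyap},
\begin{equation}\label{eq:energy}
\|x\|^2+2(\re s)\,x^*P_Dx=2\re(x^*P_DDw).
\end{equation}
Substituting $x=s^{-1}D(w-Gx)$ on the right and using \eqref{eq:newbound},
\[
|s|\,\|x\|^2\le2M\|D\|\,\|w\|\,\|w-Gx\| .
\]
We also have $|s|\,\|x\|\le\|D\|\,\|w-Gx\|$. Together these give
\begin{align}
|s|\,\|x\|&\le\|D\|\big(\|w\|+\|G\|\|x\|\big)\min\Big\{1,\frac{2M\|w\|}{\|x\|}\Big\}\notag\\
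&\le\|D\|\,(1+2M\|G\|)\,\|w\| .\label{eq:gain}
\end{align}
For real $s>0$, the right side of \eqref{eq:energy} is at most $2s\,x^*P_Dx+w^*DP_DDw/(2s)$, and therefore
\begin{equation}\label{eq:real}
2s\|x\|^2\le M\|D\|\,\|w\|^2 .
\end{equation}
By Lemma~\ref{lem:restrict}, both \eqref{eq:gain} and \eqref{eq:real} remain valid with $\|D_\sigma\|$ in place of $\|D\|$ and with $w=(G_{\sigma,\sigma}+sD_\sigma^{-1})x$.

If $G_{\sigma,\sigma}x=0$ with $x\neq0$, then \eqref{eq:real} with $D_\sigma=I$ gives $2s\le Ms^2$ for all $s>0$, which is false. So \eqref{eq:char} holds at $s=0$. Suppose it fails at some $s\in\Cpc\setminus\{0\}$, with null vector $x$. Then
\[
w=(G_{\sigma,\sigma}+s\E_\sigma^{-1})x=\big(G_{\sigma,\sigma}-H_{\sigma,\sigma}(s)\big)x
\]
has norm at most $L_H|s|\,\|x\|$. Now \eqref{eq:gain} gives $1\le\|\E\|L_H(1+2M\|G\|)$. Thus \eqref{eq:char} holds under \eqref{eq:epsstar}.
\end{proof}

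%------------------------------------

\section{Application to Decentralized Integral Controllability}
\label{sec:dic}

We now allow each integrator to be followed by a filter. A \emph{local filter} is a transfer matrix
\[
V(s)=\blkdiag(\nu_1(s)I_{n_1},\dots,\nu_N(s)I_{n_N}),
\]
where the $\nu_i$ are stable proper real rational functions with $\nu_i(0)=1$.

\begin{definition}\label{def:dic}
A plant $H$ is \emph{DIC} if $HV$ is low-gain stable for some local filter $V$.
\end{definition}

For scalar loops, this is the usual notion of DIC with stable compensators, once the loop signs are absorbed into $H$. The signs are forced, because an admissible gain has a positive diagonal. Our necessity arguments use $V$ only near $s=0$, so they also cover PI and PID loops. For larger blocks we consider only one scalar filter per block.

\subsection{Main Controllability Results}

\begin{theorem}\label{thm:dic}
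For $G\in\real^{n\times n}$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every plant with DC gain $G$ is DIC.
\item[(ii)] The $n^2$ plants $H_{ab}$ in \eqref{eq:test} are DIC.
\item[(iii)] $-G$ is block $D$-bounded.
\end{enumerate}
Under (iii), all loops may use the same lead filter $\nu(s)=1+\tau s/(1+s)$, for any $\tau>4\kappa L_H$ with $\kappa$ as in \eqref{eq:kreiss}.
\end{theorem}

In comparison with Theorem~\ref{thm:main}(iii), local filters remove the damping requirement \eqref{eq:damping} and leave the boundedness requirement unchanged.

\begin{proof}
The implication (i)$\Rightarrow$(ii) is trivial, and (ii)$\Rightarrow$(iii) follows from Propositions~\ref{prop:adm} and~\ref{prop:obstruction}.

Assume (iii). By Lemma~\ref{lem:restrict}, \eqref{eq:kreiss} holds for every $G_{\sigma,\sigma}$ with the same $\kappa$. Letting $s\downarrow0$ along the reals shows that $G_{\sigma,\sigma}$ is nonsingular. Suppose that
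\[
sx+\nu(s)\E_\sigma H_{\sigma,\sigma}(s)x=0,\qquad s\in\Cpc,\quad x\neq0 .
\]
Then $s\ne0$ and $|s|\le\|\E\|(1+\tau)\sup_{\Cpc}\|H\|$. Choose $\varepsilon^\star$ so small that this forces $|s|\le\min\{1,1/\tau\}$.

Put $z=s/\nu(s)$. Since $|\nu(s)|\le2$, we have $|z|\ge|s|/2$. Moreover,
\[
\re\frac1z=\re\frac1s+\tau\re\frac1{1+s}\ge\frac\tau2 .
\]
Hence $z\in\Cp$ and $(\re z)/|z|=|z|\re(1/z)\ge\tau|s|/4$. The vector
\[
(G_{\sigma,\sigma}+z\E_\sigma^{-1})x=(G_{\sigma,\sigma}-H_{\sigma,\sigma}(s))x
\]
has norm at most $L_H|s|\,\|x\|$. So \eqref{eq:kreiss} at the point $z$ gives $\tau\le4\kappa L_H$, a contradiction.
\end{proof}

Proposition~\ref{prop:adm} and Theorem~\ref{thm:dic} divide DC gains into three classes. If $G$ is not admissible, no plant with that gain is DIC. If $-G$ is block $D$-bounded, every such plant is DIC. Otherwise the answer depends on the dynamics. The next result determines when this third class first appears for scalar loops.

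\begin{theorem}\label{thm:five}
Suppose that all blocks are scalar and $N\le5$, or that $n\le3$. Then $-G$ is block $D$-bounded whenever $G$ is admissible. Consequently, a plant is DIC if and only if its DC gain is admissible. For $N\ge6$ scalar blocks, there are two plants with the same DC gain of which exactly one is DIC.
\end{theorem}

The cases of at most four scalar loops and the existence of a six-loop example are due to \cite{Su}. Our proof does not use these results, and it shows where the number six comes from: unboundedness requires two undamped modes with disjoint supports, and each of them needs three loops.

\begin{proof}
Suppose that $G$ is admissible and $-G$ is not block $D$-bounded. Lemma~\ref{lem:blowup} gives $n\ge4$. Let the blocks be scalar; we show that $n\ge6$.

Letting $D_{\bar\sigma}\to0$ with $D_\sigma=I$ shows that $\eig(G_{\sigma,\sigma})\subset\Cpc$. As $G_{\sigma,\sigma}$ is real and nonsingular, its determinant is positive. Thus $G$ is a $P$-matrix, that is, all its principal minors are positive. By Jacobi's identity, so is $G^{-\transp}$.

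We claim that if $B$ is a $P$-matrix, $S$ is diagonal with $0\le S\le I$, and
\begin{equation}\label{eq:null}
\big(\ju S+(I-S)B\big)v=0,\qquad v\ne0,
\end{equation}
then $v$ has at least three nonzero entries. Let $\sigma$ be the support of $v$. For $i\in\sigma$ we must have $S_{ii}<1$, and we put $\lambda_i=S_{ii}/(1-S_{ii})\ge0$. Then $\det(B_{\sigma,\sigma}+\ju\operatorname{diag}(\lambda_i))=0$. This is impossible if $|\sigma|=1$. If $\sigma=\{i,l\}$, the imaginary part reads $B_{ii}\lambda_l+B_{ll}\lambda_i=0$. Then $\lambda_i=\lambda_l=0$ and $\det B_{\sigma,\sigma}=0$, which is again impossible. This proves the claim.

Take $F$ and $S$ from Lemma~\ref{lem:blowup}, and let $Y=FG\ne0$. By \eqref{eq:nilp}, $\det(I+YT)=1$ for every real diagonal $T$, so all principal minors of $Y$ vanish. The directed graph of $Y$ therefore has no cycle, since the vertices of a shortest cycle would carry a nonzero principal minor. After relabelling the loops, $Y$ is strictly upper triangular.

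Let $v$ be the first nonzero column of $Y$, say column $l$, and let $y^\transp$ be any nonzero row. Then $v$ is supported in $\{1,\dots,l-1\}$, and $y$ is supported in $\{l,\dots,n\}$. The first identity in Lemma~\ref{lem:blowup}(b) shows that $v$ satisfies \eqref{eq:null} with $B=G$. The second gives $y^\transp(\ju G^{-1}S+I-S)=0$, or equivalently
\[
\big(\ju(I-S)+SG^{-\transp}\big)\bar y=0 .
\]
This is \eqref{eq:null} with $B=G^{-\transp}$ and with $I-S$ in place of $S$. Both supports have at least three elements, so $n\ge6$. The statement on DIC now follows from Proposition~\ref{prop:adm} and Theorem~\ref{thm:dic}.

For the last assertion, let
\begin{equation}\label{eq:C}
C=\begin{bmatrix}1&2&0\\0&1&2\\2&0&1\end{bmatrix},\qquad
G=\begin{bmatrix}C&I\\0&C\end{bmatrix}.
\end{equation}
The matrix $C$ is a $P$-matrix with eigenvalues $3$ and $\pm\ju\sqrt3$. It is admissible, by the classical secant argument. Indeed, an eigenvalue $s\in\Cp$ of $-DC$ would satisfy $\prod_i(1+s/d_i)=-8$. The three factors have arguments $\phi_i\in(-\pi/2,\pi/2)$ summing to $\pm\pi$, and moduli larger than $\sec\phi_i$. By convexity of $\log\sec$, their product has modulus larger than $8$, a contradiction.

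Hence $G$ is admissible. However, $e^{-tG}$ has the unbounded block $-te^{-tC}$. Proposition~\ref{prop:adm} and Theorem~\ref{thm:dic} supply the two plants. For $N>6$, use $\blkdiag(G,I)$.
\end{proof}

\subsection{Examples}
\label{sec:examples}

\begin{example}[Two blocks]\label{ex:block}
Let $(n_1,n_2)=(1,2)$, $g\ge0$, and
\[
G=\left[\begin{array}{c|cc}1&1&0\\ \hline 1&1&1\\-g&-1-g&0\end{array}\right].
\]
The second diagonal block of $G^{-1}$ is $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. So $G$ is the DC gain of the network $\dot x=-G^{-1}x+u$, $e=x$, whose second subsystem is an undamped oscillator.

We have $\det(sI+DG)=s^3+a_1s^2+a_2s+a_3$, where
\begin{gather*}
a_1=d_1+d_2,\qquad a_2=(1+g)d_2^2,\qquad a_3=d_1d_2^2,\\
\Theta\define a_1a_2-a_3=d_2^2\big(gd_1+(1+g)d_2\big)>0 .
\end{gather*}
Thus $-G$ is block $D$-stable. Both of its diagonal blocks are Hurwitz, so $G$ is admissible, and $-G$ is block $D$-bounded by Theorem~\ref{thm:five}. It is not robustly block $D$-stable: making the $(3,3)$ entry of $G$ slightly negative makes $a_2$ negative for $d_2\ll d_1$.

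Real eigenvalues of $DG$ satisfy \eqref{eq:damping} with $c=\|G\|$. If the eigenvalues are $\xi,\bar\xi,\rho$ with $\xi$ nonreal, then
\[
\Theta=2(\re\xi)\,|\xi+\rho|^2,\qquad |\xi|^2\le a_2 .
\]

Let $g>0$. Then $\Theta\ge g\|D\|d_2^2$ and $|\xi+\rho|\le2\|G\|\|D\|$, so \eqref{eq:damping} holds for such $\xi$ with $c=8\|G\|^2(1+g)/g$. Every plant with this DC gain is therefore low-gain stable, although Proposition~\ref{prop:source} does not apply.

Now let $g=0$, $d_1=1$ and $d_2\to0$. Substituting $s=d_2z$ shows that two eigenvalues are asymptotic to $\pm\ju d_2$, while $\rho\to1$. Hence $\re\xi\sim d_2^3/2$ and \eqref{eq:damping} fails. By the proof of (ii)$\Rightarrow$(iii) in Theorem~\ref{thm:main}, the plant $G/(1+s)$ is not low-gain stable, even though every block principal submatrix of $-G$ is block $D$-stable. By Theorem~\ref{thm:dic}, every plant with this DC gain is nevertheless DIC.
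\end{example}

\begin{example}[Four scalar loops]\label{ex:scalar}
Theorem~\ref{thm:main} also improves on Proposition~\ref{prop:source} for scalar blocks. Let
\[
G=\begin{bmatrix}1&1&0&0\\0&1&2&0\\-1&-1&1&2\\0&2&0&1\end{bmatrix}.
\]
The Schur complement of the first entry is the matrix $C$ in \eqref{eq:C}, which has imaginary eigenvalues. Robust $D$-stability passes to Schur complements \cite[Proposition~2]{CSP}, so $-G$ is not robustly $D$-stable. For $Z=\operatorname{diag}(z_i)$,
\[
\det(G+Z)=(1+z_1)\Big(8+\prod_{i=2}^4(1+z_i)\Big)+2z_1(1+z_4).
\]
All coefficients are positive, so $G$ is a $P$-matrix.

Take $Z=\ju\Lambda$ with $\Lambda\in\Dblk$, and write $\lambda_1=\tan\psi$ and $\lambda_4=\tan\phi$. The determinant equals $(1+z_1)(1+z_4)(u-v)$, where
\[
u=(1+\ju\lambda_2)(1+\ju\lambda_3),\quad
v=-8e^{-\ju\phi}\cos\phi-2\ju e^{-\ju\psi}\sin\psi .
\]
Let $\Phi(z)=\re z+\frac14\max\{\im z,0\}^2-1$. Then $\Phi(u)=\frac14(\lambda_2-\lambda_3)^2\ge0$, while
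\[
\Phi(v)\le-(4\cos^2\phi-1)^2-2\sin^2\psi .
\]
On $[0,\pi/2]^2$, the right side vanishes only at $(\psi,\phi)=(0,\pi/3)$, and there $\partial_\psi\Phi(v)=-2\sqrt3$. Hence $\Phi(v)\le-c_1\psi$ on the whole square. Here and below, the $c_l$ are positive constants.

Since $|v|\le10$ and $\Phi$ is Lipschitz on $\{|z|\le20\}$, considering $|u|\le20$ and $|u|>20$ separately gives $|u-v|\ge c_2\psi|u|$. So the polynomial $f(s)=\det(G+s\Lambda)/\det(I+\Lambda)$ satisfies
\begin{equation}\label{eq:f}
|f(\ju)|\ge c_3\arctan\lambda_1 .
\end{equation}
In particular, no $DG$ has an imaginary eigenvalue. The polynomial $\det(sI+G)=(s+1)(s^3+3s^2+5s+9)$ is Hurwitz and $\Dblk$ is connected, so $-G$ is $D$-stable. By Theorem~\ref{thm:five}, it is $D$-bounded.

To check \eqref{eq:damping}, scale $D$ so that $|\xi|=1$, assume by conjugation that $\im\xi\le0$, and let $\Lambda=D^{-1}$. Then $f(-\xi)=0$ and $|\xi+\ju|\le\sqrt2\re\xi$. The coefficients of $f$ are bounded uniformly in $\Lambda$, so \eqref{eq:f} gives $\re\xi\ge c_4\arctan(1/\|D\|)$. Since $1/\|D\|\le\|G\|$, we get $\re\xi\ge c_5/\|D\|$. Thus every plant with this DC gain is low-gain stable.
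\end{example}

%------------------------------------

\section{Conclusion}
\label{sec:conclusion}

For stable LTI plants, block $D$-stability with the bound $\|DP_DD\|\le M\|D\|$ is the weakest condition on the DC gain that guarantees stability of decentralized low-gain integral control in every fixed loop configuration. With one scalar filter per loop, the weakest condition is block $D$-boundedness. For up to five scalar loops, that condition reduces to the classical necessary ones. We have not addressed the cost of verifying these conditions, or the use of matrix-valued filters within a block.

\appendices

\section{Supporting Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
Let $H$ be low-gain stable. Setting $s=0$ in \eqref{eq:char} shows that each $G_{\sigma,\sigma}$ is nonsingular. For $D\in\Dblk$ and small $\epsilon>0$, the function $\det(zI+DH(\epsilon z))$ has no zeros in $\Cp$. By Hurwitz's theorem, neither does its limit $\det(zI+DG)$.

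Conversely, let $G$ be admissible, and take $H=\nu G$ with $\nu(s)=1+s/(1+s)$. Letting $D_{\bar\sigma}\to0$ shows that $-\E_\sigma G_{\sigma,\sigma}$ has no eigenvalue in $\Cp$. For $s\in\Cpc\setminus\{0\}$, the number $\nu(s)/s=1/s+1/(1+s)$ lies in $\Cp$, and so does $s/\nu(s)$. Hence \eqref{eq:char} holds at such $s$. It holds at $s=0$ because $G_{\sigma,\sigma}$ is nonsingular.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kreiss}]
Letting $s\downarrow0$ in \eqref{eq:kreiss} shows that $G$ is nonsingular. For nonsingular $G$, the identity
\[
s(sI+DG)^{-1}+(G+sD^{-1})^{-1}G=I
\]
and the inequality $|s|\ge\re s$ show that \eqref{eq:kreiss} is equivalent to \eqref{eq:kreiss0} for the family $X=-DG$, up to a change of constant. Now apply the Kreiss matrix theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
For large $k$, take $D^k_\sigma=D_\sigma$, $D^k_{\bar\sigma}=I/k$, $x^k_\sigma=x_\sigma$ and $x^k_{\bar\sigma}=-G_{\bar\sigma,\sigma}x_\sigma/(ks)$. The $\sigma$ component of $(G+s(D^k)^{-1})x^k$ is $(G_{\sigma,\sigma}+sD_\sigma^{-1})x_\sigma+O(1/k)$, and the $\bar\sigma$ component is $O(1/k)$.
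\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blowup}]
\emph{Compactification.} For $S\in\Tblk$ with $0\le S\le I$, let
\[
\Delta(s,S)\define sS+(I-S)G .
\]
If $\Lambda\in\Dblk$ and $S=\Lambda(I+\Lambda)^{-1}$, then $\Delta(s,S)=(I-S)(G+s\Lambda)$, which is nonsingular for $s\in\Cp$ by admissibility.

For a general $S$, let $\sigma$ be the set of its zero blocks. The polynomial $\det\Delta(\cdot,S)$ has leading coefficient $\det S_{\bar\sigma}\det G_{\sigma,\sigma}\neq0$, where empty determinants equal one. It is a limit of polynomials with no zeros in $\Cp$, so it has none either, by Hurwitz's theorem. By compactness of the set of matrices $S$, the inverse
\begin{equation}\label{eq:compact}
(G+s\Lambda)^{-1}=\Delta(s,S)^{-1}(I-S)
\end{equation}
is bounded, uniformly in $\Lambda\in\Dblk$, for $s$ in any compact subset of $\Cp$.

By Proposition~\ref{prop:kreiss}, $(\re s/|s|)\|(G+s\Lambda)^{-1}\|$ is unbounded. This quantity is unchanged by conjugating $s$, and by moving a positive factor between $s$ and $\Lambda$. In view of \eqref{eq:compact}, there are $\theta_k\to0^+$ and $\Lambda_k\in\Dblk$ such that
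\[
\theta_k\|R_k(\theta_k)\|\to\infty,\qquad R_k(\theta)\define\big(G+(\ju+\theta)\Lambda_k\big)^{-1}.
\]

\emph{Choice of scale.} Write $\theta R_k(\theta)=U_k(\theta)/q_k(\theta)$, where
\begin{align*}
U_k(\theta)&=\theta\adj\big(G+(\ju+\theta)\Lambda_k\big)=\textstyle\sum_{\alpha=1}^nU_{k,\alpha}\theta^\alpha,\\
q_k(\theta)&=\det\big(G+(\ju+\theta)\Lambda_k\big)=\textstyle\sum_{\beta=0}^nq_{k,\beta}\theta^\beta .
\end{align*}
As in the Newton polygon method, we follow the largest monomials. For $r>0$ and $t\in\real$, put
\begin{gather*}
\hat U_k(r)=\max_\alpha\|U_{k,\alpha}\|r^\alpha,\qquad \hat q_k(r)=\max_\beta|q_{k,\beta}|r^\beta,\\
h_k(t)=\log\hat U_k(e^t)-\log\hat q_k(e^t).
\end{gather*}
Every root $\rho$ of $q_k$ has $\re\rho\le0$, so $|r-\rho|\ge(r+|\rho|)/\sqrt2$. Multiplying over the roots gives $|q_k(r)|\ge2^{-n/2}\hat q_k(r)$. Also $\|U_k(r)\|\le n\hat U_k(r)$. Hence $h_k(\log\theta_k)\to\infty$.

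On the other hand, \eqref{eq:compact} shows that $\sup_{[1,2]}\|U_k\|$ is at most a constant times $\hat q_k(1)$. All norms on polynomials of degree at most $n$ are equivalent, so $h_k(0)\le c_0$ for some $c_0\ge0$ independent of $k$.

For large $k$, let $t_k\le0$ be the first point to the right of $\log\theta_k$ at which $h_k=c_0$. On $[\log\theta_k,t_k]$ the function $h_k$ is nonnegative, and its net decrease there tends to infinity. This interval splits into at most $2n$ subintervals, on each of which one pair $(\alpha,\beta)$ attains the two maxima. On such a subinterval $h_k$ has slope $\alpha-\beta\ge-n$. So there is a subinterval with $\alpha<\beta$ whose length $\ell_k$ tends to infinity. Pass to a subsequence on which $(\alpha,\beta)$ is fixed, and let $\log r_k$ be the midpoint of this subinterval. Then $r_k\le e^{-\ell_k/2}\to0$.

\emph{The limit.} The ratio of any other monomial to the dominant one is at most $1$ at both ends of the subinterval. Its logarithm is affine in $t$ with nonzero integer slope, so the ratio is at most $e^{-\ell_k/2}$ at the midpoint. Along a further subsequence, therefore,
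\begin{equation}\label{eq:limits}
\frac{U_k(r_k\zeta)}{\hat U_k(r_k)}\to U_\star\zeta^\alpha,\qquad
\frac{q_k(r_k\zeta)}{\hat q_k(r_k)}\to q_\star\zeta^\beta
\end{equation}
locally uniformly on $\cplx$, with $\|U_\star\|=|q_\star|=1$. Define
\[
\gamma_k=r_ke^{-h_k(\log r_k)},\quad F=U_\star/q_\star,\quad m=\beta-\alpha+1 .
\]
Then $\gamma_k\le r_k\to0$ and $m\ge2$, and (a) follows from \eqref{eq:limits}.

Since $\beta>\alpha\ge1$, the second limit in \eqref{eq:limits} shows that the real polynomial $\det(G+z\Lambda_k)$ has at least two roots, counted with multiplicity, that tend to $\ju$. Their conjugates are also roots, so $n\ge4$.

Pass to a last subsequence on which $S_k=\Lambda_k(I+\Lambda_k)^{-1}$ converges to some $S$. With $z_k=\ju+r_k$,
\begin{align*}
\big(z_kS_k+(I-S_k)G\big)R_k(r_k)&=I-S_k,\\
R_k(r_k)\big(z_kS_k+G(I-S_k)\big)&=I-S_k .
\end{align*}
Multiplying by $\gamma_k$ and letting $k\to\infty$ gives (b).

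Finally, suppose that all entries of $F\neq0$ are purely imaginary. By (b), some real $v\ne0$ satisfies $\Delta(\ju,S)v=0$. Taking real and imaginary parts gives $(I-S)Gv=0$ and $Sv=0$. Then $\Delta(1,S)v=0$, although $\Delta(1,S)$ is nonsingular. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Let $s_0=\ju\omega$, $d=\operatorname{dist}(s_0,\eig X)$ and $q(s)=\det(sI-X)$. On the circle with center $s_0+2d$ and radius $d$, we have $\re s\ge d$, and $|s-\xi|\le4|s_0-\xi|$ for each eigenvalue $\xi$. By \eqref{eq:kreiss0},
\[
\|\adj(sI-X)\|\le4^n|q(s_0)|\,\kappa_0/d
\]
on this circle. The adjugate is a polynomial of degree at most $n-1$, and $s_0$ lies at distance $2d$ from the center. By Cauchy's estimates, its norm at $s_0$ is at most $\sum_{l<n}2^l<2^n$ times the bound above. Dividing by $|q(s_0)|$ gives the result.
\end{proof}

\end{document}
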